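\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newenvironment{pf}[1][Proof]{\par\noindent{\it #1}\ }{\hfill$\Box$\par\medskip}

\title{Escape to infinity of cyclic coordinatewise $\ell_1$ minimization
with logarithmic terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cyclic coordinatewise minimization (CCM) for the sum of a positive
semi-definite quadratic form, negative logarithms of some variables, and a weighted
$\ell_1$ norm of the others. Such objectives arise in covariance estimation, risk
budgeting and matrix scaling, and in high dimensions they often have no minimizer.
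Earlier results (i) assume bounded level sets or bounded iterates, (ii) describe escape
at linear speed, or (iii) concern other algorithms. We determine the behavior of CCM
with no existence assumption. After $r$ sweeps the iterate is
$\sqrt{2r}\,w+u^*+O(r^{-\gamma})$. The vector $w$ is the unique solution of an explicit
non-symmetric equation. It does not depend on the starting point, but it does depend on
the order of the coordinates. The offset $u^*$ solves a three-level lexicographic
problem, and no exponent $\gamma>0$ works for all instances. With randomly chosen
coordinates, the iterates escape more slowly by a factor of exactly $\sqrt2$, along an
analytic center, and no deterministic centering makes them converge. We apply the
results to the unpenalized CONCORD algorithm and to linear feasibility.
\end{abstract}

\section{Introduction}

Fix an $m\times n$ matrix $E$ whose columns are all non-zero, a set
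$S\subseteq\{1,\dots,n\}$, and weights $b_i>0$ for $i\in S^c$ and $\lambda_i\ge0$ for
$i\in S$. On $\X=\{x\in\mathbb R^n: x_i>0\mbox{ for } i\in S^c\}$ define
$$
f(x)=\|Ex\|^2-\sum_{i\in S^c}b_i\log x_i+\sum_{i\in S}\lambda_i|x_i|,
$$
and consider the problem
\begin{equation}\label{prob}
\mbox{Minimize } f(x)\mbox{ over } x\in\X .
\end{equation}
For $b_i=1$ and $\lambda_i=\lambda>0$, this is the function $f_2$ of Khare and
Rajaratnam \cite{KR}. They prove that the iterates of cyclic coordinatewise
minimization (CCM) converge if the level sets of $f_2$ are compact, which is their
assumption (A5)*. When $m<n$, however, $f$ may be unbounded below. This is typical of
risk budgeting with many more assets than observations, and it occurs for the CONCORD
objective \cite{KOR} when the penalty is removed and the sample is small \cite{RR}.
Every coordinate update is still uniquely defined, so the algorithm runs as usual.
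\emph{What does it compute?} Three features make this question difficult.
\begin{enumerate}
\item The function $f$ decreases only logarithmically along rays, so its slope at
infinity does not single out a direction.
\item The escaping coordinates perturb the others by an amount of order $r^{-1/2}$ in
sweep $r$. These perturbations are not even square-summable.
\item The problem seen by the other coordinates is non-smooth. It may have a whole
polyhedron of solutions, along which the perturbations can push the iterates.
\end{enumerate}
The closest earlier work is as follows.

Tseng \cite{Tseng} studies the limit points of CCM, and Luo and Tseng \cite{LT}, on
whose method \cite{KR} builds, prove convergence for a class of problems that have
solutions. The Kurdyka--\L ojasiewicz approach \cite{ABS} gives finite length for bounded
iterates. For $S=\emptyset$, Zhao \cite{Zhao} recently gave a linear rate on a bounded
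level set. Khachiyan and Kalantari \cite{KK} relate the solvability of (\ref{prob})
with $S=\emptyset$ to linear programming, and Roycraft and Rajaratnam \cite{RR} study
the sample size needed for pseudo-likelihood estimators to exist. These results do not
describe unbounded CCM iterates.

For inconsistent semi-definite linear systems, the Gauss--Seidel iterates are a linear
drift plus a convergent sequence; see Dax \cite{Dax}. Hirai and Sakabe \cite{HS}
identify the direction of escape of gradient descent for smooth convex functions whose
gradient norm has a positive infimum. In both settings the speed of escape is positive.
For (\ref{prob}) it tends to zero.

Slow escape has been studied for classification losses. Soudry et al.\ \cite{Soudry}
and Ji and Telgarsky \cite{JT} split the gradient descent iterates into a divergent
maximum margin part and a remainder, and Ji et al.\ \cite{JDST} relate the direction to
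the regularization path. Our decomposition follows the same pattern. In those works the
direction solves an optimization problem that ignores the labelling of the variables.
For CCM we shall see that it does not.

In this paper we prove that, for every instance of (\ref{prob}), the CCM iterates
converge once an explicit term $\sqrt{2r}\,w$ is subtracted. We have $w=0$ exactly when
a minimizer exists, so the theorem of \cite{KR} for $f_2$ is a special case. The new
content is the case $w\ne0$. We also analyze random coordinate selection, which behaves
differently in both the leading term and the remainder.

Section \ref{sec:summary} states the results. Sections \ref{sec:cyclic} and
\ref{sec:random} contain the proofs for the cyclic and random algorithms, and Section
\ref{sec:appl} gives two applications. Two auxiliary proofs are in the appendix.

\section{Summary of main results}\label{sec:summary}

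We first define the algorithm and the objects that describe its behavior. We make no
assumptions beyond those in the first paragraph of the introduction. Write
$$
M=E^TE=L+D+L^T,\qquad T=D+L-L^T,\qquad \|x\|_D^2=x^TDx,
$$
where $D$ is diagonal and $L$ is strictly lower triangular. Since $D_{ii}>0$, the
function $f$ has a unique minimizer on each coordinate line that meets $\X$.

\medskip\noindent{\bf Algorithm 1 (cyclic).} Choose $z^0\in\X$. For $r\ge1$, obtain
$z^r$ from $z^{r-1}$ by minimizing $f$ over the coordinates $1,2,\dots,n$ in turn.
\medskip

Let $P=\{i\in S:\lambda_i>0\}$, and let $K=\{d:Ed=0,\ d_P=0,\ d_{S^c}\ge0\}$ be the
recession cone of $f$. Define
$$
B=\{i\in S^c: d_i>0\mbox{ for some } d\in K\},\qquad N=S^c\setminus B,\qquad
\beta=\sum_{i\in B}b_i,
$$
and the subspace $V=\{d:Ed=0,\ d_{N\cup P}=0\}$, which contains $K$. For $x$ with
$x_B>0$, let $\nu(x)$ be the vector with entries $b_i/x_i$ on $B$ and $0$ elsewhere.
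The two \emph{escape vectors} $w,\bar w\in V$ are positive on $B$ and are defined by
\begin{equation}\label{w}
c:=Tw-\nu(w)\in V^\perp,\qquad \bar c:=D\bar w-\nu(\bar w)\in V^\perp .
\end{equation}
Removing from $f$ the logarithms and sign constraints indexed by $B$ gives
$$
G(u)=\|Eu\|^2-\sum_{i\in N}b_i\log u_i+\sum_{i\in P}\lambda_i|u_i|,
$$
with $G(u)=\infty$ unless $u_N>0$. This function is invariant under translation by $V$.
Put $R(u)=\frac12\sum_{i\in B}b_iu_i^2/w_i^2$ and
$$
\U_0=\arg\min G,\qquad \U_1=\arg\min_{u\in\U_0}c^Tu,\qquad
\U_2=\arg\min_{u\in\U_1}R(u).
$$
The following lemma, proved in the appendix, justifies these definitions.

\begin{lemma}\label{lem:def}
\begin{enumerate}[(a)]
\item The vectors $w$ and $\bar w$ exist and are unique, and
$\|w\|_D^2=\|\bar w\|_D^2=\beta$. The vector $\bar w$ is the unique maximizer of
$\sum_{i\in B}b_i\log x_i$ on $\{x\in V:x_B>0,\ \|x\|_D^2=\beta\}$.
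\item The sets $\U_0,\U_1,\U_2$ are non-empty polyhedra, and $\U_0\cap V^\perp$ is
compact. The vectors $Eu$ and $u_N$ are constant on $\U_0$, and $u_B$ is constant on
$\U_2$.
\end{enumerate}
\end{lemma}

If $B=\emptyset$, then $w=0$, $f=G$, and $\U_2$ is the solution set of (\ref{prob}).
If $B\neq\emptyset$, then $f(x+sw)\to-\infty$ as $s\to\infty$. Our first main result
covers both cases.

\begin{thm}\label{thm:cyclic}
There exists $\gamma>0$ such that, for every $z^0\in\X$, the iterates of Algorithm 1
satisfy
$$
z^r=\sqrt{2r}\,w+u^*+O(r^{-\gamma})
$$
for some $u^*\in\U_2$. The sequence $z^r-\sqrt{2r}\,w$ has finite length. Moreover,
$$
\sqrt{2r}\,(z^r-z^{r-1})\to w,\qquad
f(z^r)+\frac\beta2\log(2r)\to\min G-\sum_{i\in B}b_i\log w_i .
$$
\end{thm}

In particular, $w$, $Eu^*$ and $u^*_{S^c}$ do not depend on $z^0$. The stopping rule
$\|z^r-z^{r-1}\|\le\tau$ used in \cite{KR} is eventually met for every $\tau>0$, even
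when there is no solution. The two cases are distinguished by the limit
$2r\|z^r-z^{r-1}\|_D^2\to\beta$, which for unit weights is the integer $|B|$.

The proof is in Section \ref{sec:cyclic}, and we outline it here. In a suitable moving
frame, sweep $r$ is \emph{exactly} a CCM sweep for a function close to
$G(u)+\eps c^Tu+\eps^2R(u)$, where $\eps\approx(2r)^{-1/2}$. This accounts for the sets
$\U_0,\U_1,\U_2$. Selection by slowly vanishing terms is a known principle
\cite{AC,Cabot}. Here there are two vanishing scales, and the second has the borderline
size $1/r$. We bound an energy successively by $O(1)$, $O(\eps)$ and $O(\eps^2)$. We
then show that the energy divided by $\eps^2$ converges at a polynomial rate, which
makes the steps summable.

The next proposition, also proved in the appendix, shows that the dependence on the
order, the slow rate and the selection among minimizers of $G$ all occur.

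\begin{prop}\label{prop:ex}
Let all the weights $b_i$ and $\lambda_i$ equal $1$.
\begin{enumerate}[(a)]
\item Let $S=\emptyset$. If $E=(1,-1,1,-1)$, then $w=\bar w={\bf 1}$. If the columns
are reordered as $E=(1,1,-1,-1)$, then $\bar w={\bf 1}$ but
$w=\sqrt2\,(\cos\frac\pi8,\sin\frac\pi8,\cos\frac\pi8,\sin\frac\pi8)$.
\item Let $S=\emptyset$ and $E=(1,-1,\dots,1,-1)$, with $n\ge4$ even. Then
$w={\bf 1}$ and $\U_2=\{0\}$. For some $z^0$ and $\kappa>0$, and all large $r$,
$$
\|z^r-\sqrt{2r}\,w\|\ge\kappa\, r^{-\frac12\sin^2(\pi/n)} .
$$
\item Let $S=\{2,4\}$ and
$E=\left(\begin{smallmatrix}1&1&-1&1&0\\0&-1&0&-1&1\end{smallmatrix}\right)$, so that
the two penalized columns are equal. On $\U_0$, the pair $(u_2,u_4)$ takes every
non-negative value with sum $1/2$. Nevertheless $(z_2^r,z_4^r)\to(0,1/2)$ from every
starting point.
\end{enumerate}
\end{prop}

We now turn to the random variant, for which $n$ steps correspond to one sweep.

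\medskip\noindent{\bf Algorithm 2 (random).} Choose $x^0\in\X$, and let
$i_1,i_2,\dots$ be independent and uniform on $\{1,\dots,n\}$. For $k\ge1$, obtain
$x^k$ from $x^{k-1}$ by minimizing $f$ over coordinate $i_k$.

\begin{thm}\label{thm:random}
\begin{enumerate}[(a)]
\item Almost surely, $x^k=\sqrt{k/n}\;\bar w+O(k^{1/3})$.
\item For every $i\in B$ and every deterministic real sequence $\{\alpha_k\}$, the
sequence $x_i^k-\alpha_k$ almost surely has no finite limit.
\end{enumerate}
\end{thm}

Since $\|w\|_D=\|\bar w\|_D$, we have $\|z^r\|_D/\|x^{nr}\|_D\to\sqrt2$ almost surely
on every instance without a minimizer.

\section{Asymptotic analysis of cyclic coordinatewise minimization}\label{sec:cyclic}

We prove Theorem \ref{thm:cyclic} through a series of lemmas. The letters $C$ and
$\kappa$ denote positive constants that may change from line to line. We use the
following classical bound.

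\begin{lemma}[Hoffman \cite{Hoffman}]\label{lem:hoffman}
If $Q=\{x:Ax\le a\}$ is non-empty, then $\dist(x,Q)\le C\|(Ax-a)^+\|$ for all $x$.
\end{lemma}

Let $\psi(t)=t-\log(1+t)\ge0$ for $t>-1$, and let $F_0=G-\min G$. Fix $\bar u\in\U_0$
and put $g=2M\bar u$. By optimality, $g_i=b_i/\bar u_i$ on $N$; $|g_i|\le\lambda_i$ and
$g_i\bar u_i=-\lambda_i|\bar u_i|$ on $P$; and $g_i=0$ elsewhere. Expanding the square
gives
\begin{equation}\label{id}
F_0(u)=\|E(u-\bar u)\|^2+\sum_{i\in N}b_i\,\psi\Big(\frac{u_i}{\bar u_i}-1\Big)
+\sum_{i\in P}\big(\lambda_i|u_i|+g_iu_i\big).
\end{equation}
Every term is non-negative, so
\begin{equation}\label{U0}
\U_0=\{u: Eu=E\bar u,\ u_N=\bar u_N,\ (g_i\pm\lambda_i)u_i\le0\mbox{ for }i\in P\}.
\end{equation}
Since $\psi(t)\ge\kappa\min(t^2,|t|)$, Lemma \ref{lem:hoffman} applied to (\ref{U0})
yields
\begin{equation}\label{eb}
\dist(u,\U_0)\le C\big(\sqrt{F_0(u)}+F_0(u)\big)\quad\mbox{for all }u .
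\end{equation}

We next study the effect of a small linear term. For $\eps\ge0$, let
$$
v(\eps)=\inf_u\{G(u)+\eps c^Tu\},\qquad F_\eps(u)=G(u)+\eps c^Tu-v(\eps),
$$
and let $\U(\eps)$ be the set on which the infimum is attained. The function $v$ is
concave, so $F_\eps(u)$ is convex in $\eps$.

\begin{lemma}\label{lem:tilt}
There exists $\eps_0>0$ such that, for $0<\eps\le\eps_0$, the set $\U(\eps)$ is
non-empty and the following hold whenever $G(u)<\infty$.
\begin{enumerate}[(a)]
\item $F_0(u)+\eps\dist(u,\U_1)\le C(F_\eps(u)+\eps^2)$.
\item $\dist(y,\U(\eps))\le C\eps$ for every $y\in\U_1$.
\item For $0<\eps'\le\eps$ and $0<\eta\le\eps_0$,
$$
F_{\eps'}(u)\le F_\eps(u)+(\eps-\eps')\big(F_\eps(u)/\eta+C\eta\big)+C(\eps-\eps')^2 .
$$
\end{enumerate}
\end{lemma}

\begin{pf}
(a) Let $c_*=\min_{\U_0}c^Tu$. Lemma \ref{lem:hoffman} gives
$c^Ty-c_*\ge\kappa\dist(y,\U_1)$ for $y\in\U_0$. Projecting $u$ onto $\U_0$, we get
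$c^Tu-c_*\ge\kappa\dist(u,\U_1)-C\dist(u,\U_0)$. By (\ref{eb}), for small $\eps$,
$$
F_0(u)+\eps(c^Tu-c_*)\ge\tfrac12F_0(u)+\kappa\eps\dist(u,\U_1)-C\eps^2 .
$$
The $V$-invariant function $G(u)+\eps c^Tu$ is therefore coercive on $V^\perp$, and it
attains its infimum. The left side is at most $F_\eps(u)$, because
$v(\eps)\le v(0)+\eps c_*$.

(b) Let $P'$ be the set of $i\in P$ such that $u_i$ is not identically zero on $\U_1$.
For $i\in P'$ we have $|g_i|=\lambda_i$, and $g_iu_i\le0$ on $\U_1$. By averaging,
there is $y^\circ\in\U_1$ with $g_iy_i^\circ<0$ for all $i\in P'$. By (a), some point of
$\U(\eps)$ has the form $x+h$ with $x\in\U_1$ and $\|h\|\le C\eps$. By $V$-invariance we
may assume that $y$ lies in the compact set $\U_1\cap V^\perp$. Put
$$
y'=(1-A\eps)y+A\eps y^\circ .
$$
For a large constant $A$ and all $\eps\le1/A$, we have $y'\in\U_1$ and
$g_i(y_i'+h_i)\le0$ for $i\in P'$. The terms of (\ref{id}) indexed by $P'$ then vanish
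at $y'+h$. Every other term of (\ref{id}), and also $c^Tu$, has the same value at $y'+h$
as at $x+h$. Hence $y'+h\in\U(\eps)$, and $\|y'+h-y\|\le C\eps$.

(c) Let $\chi(\eps)=\min\{c^Tu:u\in\U(\eps)\}$. The optimality conditions that describe
$\U(\eps)$ involve only rational functions and signs, so $\chi$ is semialgebraic. A
semialgebraic function is continuously differentiable, with monotone derivative, on
some interval $(0,\eps_1]$; see \cite{vdD}. By (a), $|\chi(\eps)-c_*|\le C\eps$. Thus
$\chi'$ cannot tend to $\pm\infty$ at $0$, and so it is bounded. Since $\chi(\eps)$ is
a supergradient of $v$ at $\eps$ and $\chi$ is continuous, we have $v'=\chi$.

Take $\eps_0<\eps_1/2$. On $(0,2\eps_0]$ the function $\eps\mapsto F_\eps(u)$ is
non-negative, and its second derivative $-\chi'$ is bounded independently of $u$. From
$0\le F_{\eps+\eta}\le F_\eps+\eta\,\partial_\eps F_\eps+C\eta^2$ we get
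$-\partial_\eps F_\eps\le F_\eps/\eta+C\eta$. Taylor's formula now gives (c).
\end{pf}

We now introduce the moving frame. Let $s_0=0$, and define $s_r>0$ by
$s_r-s_{r-1}=1/s_r$. Then $s_1=1$ and $s_r^2-s_{r-1}^2=2-s_r^{-2}$, so
\begin{equation}\label{s}
r\le s_r^2\le2r,\qquad s_r^2=2r-O(\log r).
\end{equation}
Put
$$
\eps_r=\frac1{s_r},\qquad \rho_r=\frac{\eps_{r+1}}{\eps_r}=1-\eps_{r+1}^2,\qquad
u^r=z^r-s_rw,\qquad \delta_r=\|u^r-u^{r-1}\|_D .
$$
Note that $\eps_r-\eps_{r+1}\le\eps_r^3$ and $\sum_r\eps_r^{5/2}<\infty$. Define
$$
\Psi_\eps(u)=\sum_{i\in B}b_i\,\psi(\eps u_i/w_i),\qquad
F^r=F_{\eps_r}(u^r),\qquad \Psi^r=\Psi_{\eps_r}(u^r),\qquad \Phi_r=F^r+\Psi^r .
$$
In the rest of this section $r$ is sufficiently large, and constants may depend on
$z^0$ unless we say otherwise.

\begin{lemma}\label{lem:frame}
The point $u^r$ is obtained from $u^{r-1}$ by one CCM sweep for
$F_{\eps_r}+\Psi_{\eps_r}$. Moreover,
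\begin{gather}
\Phi_{r+1}+\delta_{r+1}^2\le F_{\eps_{r+1}}(u^r)+\Psi_{\eps_{r+1}}(u^r),\label{descent}\\
2L^T(u^r-u^{r-1})\in\partial(F_{\eps_r}+\Psi_{\eps_r})(u^r).\label{subgrad}
\end{gather}
\end{lemma}

\begin{pf}
Write $f(x)=\|Ex\|^2+\sum_i\varphi_i(x_i)$. Sweep $r$ is characterized by
\begin{equation}\label{sweep}
0\in2\big[(D+L)z^r+L^Tz^{r-1}\big]_i+\partial\varphi_i(z_i^r),\qquad 1\le i\le n .
\end{equation}
Since $Mw=0$, we have $2(D+L)w=-2L^Tw=Tw=c+\nu(w)$. Therefore
$$
2(D+L)z^r+2L^Tz^{r-1}=2(D+L)u^r+2L^Tu^{r-1}+\eps_rc+\eps_r\nu(w).
$$
For $i\in B$ we have $\eps_rb_i/w_i-b_i/z_i^r=\partial_i\Psi_{\eps_r}(u^r)$. For
$i\notin B$, either $w_i=0$ or $\varphi_i\equiv0$, so
$\partial\varphi_i(z_i^r)=\partial\varphi_i(u_i^r)$. Thus (\ref{sweep}) is the system
that characterizes a sweep for $F_{\eps_r}+\Psi_{\eps_r}$. This function is finite at
$u^{r-1}$, because $u_i^{r-1}>-s_{r-1}w_i>-s_rw_i$ on $B$.

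Along coordinate $i$ the function is $D_{ii}u_i^2$ plus a convex function. Each update
therefore lowers it by at least $D_{ii}$ times the squared step, which gives
(\ref{descent}). Finally, (\ref{subgrad}) follows from
$Mu^r=(D+L)u^r+L^Tu^{r-1}+L^T(u^r-u^{r-1})$.
\end{pf}

The next lemma gives a first bound on the energy $\Phi_r$.

\begin{lemma}\label{lem:first}
We have $\Phi_r\le C\eps_r$. Also, there is $\xi^r\in\partial F_{\eps_r}(u^r)$ with
\begin{equation}\label{xi}
\|\xi^r\|^2\le C(\delta_r^2+\eps_r^2\Psi^r).
\end{equation}
\end{lemma}

\begin{pf}
Since $\psi$ is convex and $\psi(0)=0$, we have
$\Psi_{\eps_{r+1}}(u^r)\le\rho_r\Psi^r$. By (\ref{descent}) and Lemma
\ref{lem:tilt}(c) with $\eta=\eps_0$, we get
$\Phi_{r+1}\le\Phi_r+C\eps_r^3(1+\Phi_r)$. Hence $\Phi_r$ is bounded. The numbers
$t_i^r=\eps_ru_i^r/w_i$, $i\in B$, thus stay in a compact subset of $(-1,\infty)$, and
\begin{equation}\label{t}
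(t_i^r)^2+\psi'(t_i^r)^2\le C\psi(t_i^r).
\end{equation}
By (\ref{subgrad}), the vector $\xi^r=2L^T(u^r-u^{r-1})-\nabla\Psi_{\eps_r}(u^r)$ lies
in $\partial F_{\eps_r}(u^r)$, and by (\ref{t}) it satisfies (\ref{xi}).

By Lemma \ref{lem:tilt}(a), $F_0(u^r)$ is bounded. Since
$\xi^r-\eps_rc\in\partial F_0(u^r)$, convexity and (\ref{eb}) give
$F_0(u^r)\le C\|\xi^r-\eps_rc\|\sqrt{F_0(u^r)}$. Hence
$F_0(u^r)\le C(\delta_r^2+\eps_r^2)$. Convexity in $\eps$ gives
$F_{\eps_{r+1}}(u^r)\le\rho_rF^r+\eps_{r+1}^2F_0(u^r)$. So (\ref{descent}) implies
$$
\Phi_{r+1}+\delta_{r+1}^2\le\rho_r(\Phi_r+\delta_r^2)+C\eps_r^4 .
$$
Dividing by $\eps_{r+1}=\rho_r\eps_r$ and summing shows that
$(\Phi_r+\delta_r^2)/\eps_r$ is bounded.
\end{pf}

We now improve the factor $\rho_r$ to $\rho_r^2$. Put $a_r=\Phi_r/\eps_r^2$ and
$q_r=\delta_r^2/\eps_r^2$.

\begin{lemma}\label{lem:second}
The sequence $a_r$ is bounded, and
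\begin{equation}\label{rec}
a_{r+1}+q_{r+1}\le a_r+\tfrac12q_r+Cr^{-5/4}.
\end{equation}
\end{lemma}

\begin{pf}
Write $\eps=\eps_r$ and $\rho=\rho_r$. We first claim that
\begin{equation}\label{pl}
F^r\le C\big(\|\xi^r\|^2/\eps+\eps^3\big).
\end{equation}
By convexity and Lemma \ref{lem:tilt}(a) and (b), there is a constant $C_1$ with
$$
F^r\le\|\xi^r\|\dist(u^r,\U(\eps))\le C_1\|\xi^r\|\,(F^r/\eps+\eps).
$$
If $\|\xi^r\|\le\eps/(2C_1)$, then $F^r\le2C_1\eps\|\xi^r\|$, which implies (\ref{pl}).
Otherwise $\|\xi^r\|^2/\eps\ge\eps/(4C_1^2)$, and (\ref{pl}) follows from
$F^r\le\Phi_r\le C\eps$.

Apply Lemma \ref{lem:tilt}(c) with $\eta=\eps^{3/2}$. Using $1-\rho^2\le2\eps^2$, and
then (\ref{pl}) and (\ref{xi}), we obtain
\begin{align*}
F_{\eps_{r+1}}(u^r)&\le\rho^2F^r+3\eps^{3/2}F^r+C\eps^{9/2}\\
&\le\rho^2F^r+C\big(\eps^{1/2}\delta_r^2+\eps^{5/2}\Psi^r+\eps^{9/2}\big).
\end{align*}
By (\ref{t}) and Lemma \ref{lem:first}, $|t_i^r|\le C\eps^{1/2}$. The function
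$\psi(t)/t^2$ is Lipschitz near $0$, so there
$\psi(\rho t)\le\rho^2\psi(t)+C(1-\rho)|t|^3$. It follows that
$$
\Psi_{\eps_{r+1}}(u^r)\le(\rho^2+C\eps^{5/2})\Psi^r .
$$
Insert both bounds in (\ref{descent}) and divide by $\rho^2\eps^2$. This gives
$$
a_{r+1}+q_{r+1}\le a_r+C\eps^{1/2}q_r+C\eps^{5/2}(1+a_r).
$$
Since $C\eps_r^{1/2}\le1/2$ eventually and $\sum\eps_r^{5/2}<\infty$, the sequence
$a_r+q_r$ is bounded, and (\ref{rec}) follows.
\end{pf}

Let $R_*=\min_{\U_1}R$. The last lemma shows that the steps cannot be small unless
$a_r$ is close to $R_*$.

\begin{lemma}\label{lem:gap}
There is a constant $\Gamma\ge0$, independent of $z^0$, such that
$$
\kappa\dist(u^r,\U_2)^2-C\eps_r\le a_r-R_*\le\Gamma q_r/\eps_r^2+C\eps_r .
$$
\end{lemma}

\begin{pf}
Write $\eps=\eps_r$. Since $a_r$ is bounded, (\ref{t}) shows that $u_B^r$ is bounded,
and Lemma \ref{lem:tilt}(a) gives $y\in\U_1$ with $\|u^r-y\|\le C\eps$. Let $\bar y$ be
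the projection of $y$ onto $\U_2$, and let $d=\|y-\bar y\|$. The quadratic form $R$ is
minimized over $\U_1$ at $\bar y$, and $\U_2=\{u\in\U_1:u_B=\bar y_B\}$. Hence, by
Lemma \ref{lem:hoffman},
$$
R(y)-R_*\ge R(y-\bar y)\ge\mu d^2
$$
for some $\mu>0$ independent of $z^0$. For bounded $u_B$ we have
$\Psi_\eps(u)=\eps^2R(u)+O(\eps^3)$. As $F^r\ge0$, we obtain
\begin{equation}\label{low}
a_r-R_*\ge\mu d^2-C\eps ,
\end{equation}
which gives the lower bound.

By Lemma \ref{lem:tilt}(b), there is $\hat y\in\U(\eps)$ within $C\eps$ of $\bar y$. It
satisfies $(F_\eps+\Psi_\eps)(\hat y)\le\eps^2R_*+C\eps^3$. The subgradient in
(\ref{subgrad}) has norm at most $\ell\delta_r$, where $\ell=2\|L^TD^{-1/2}\|$.
Comparing $u^r$ with $\hat y$ by convexity, and then using (\ref{low}), we get
\begin{align*}
a_r-R_*&\le\frac{\ell\sqrt{q_r}}{\eps}(d+C\eps)+C\eps
\le\frac{\ell^2q_r}{\mu\eps^2}+\frac\mu4(d+C\eps)^2+C\eps\\
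&\le\frac{\ell^2q_r}{\mu\eps^2}+\frac12(a_r-R_*)+C\eps .
\end{align*}
The upper bound follows with $\Gamma=2\ell^2/\mu$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:cyclic}]
Put $Y_r=a_r-R_*+q_r$. By (\ref{rec}), (\ref{s}) and Lemma \ref{lem:gap},
\begin{equation}\label{Y}
Y_{r+1}\le Y_r-\tfrac12q_r+Cr^{-5/4},\qquad
-Cr^{-1/2}\le Y_r\le2(\Gamma+1)rq_r+Cr^{-1/2}.
\end{equation}
Let $\gamma=1/(12(\Gamma+1))$. Then $Y_{r+1}\le(1-3\gamma/r)Y_r+Cr^{-5/4}$. Since
$2\gamma<1/4$, induction gives $Y_r\le Cr^{-2\gamma}$. Summing the first inequality in
(\ref{Y}) gives $\sum_{k\ge r}q_k\le Cr^{-2\gamma}$. By the Cauchy--Schwarz inequality,
$$
\sum_{k=r}^{2r}\delta_k\le\Big(\sum_{k=r}^{2r}\eps_k^2\Big)^{1/2}
\Big(\sum_{k=r}^{2r}q_k\Big)^{1/2}\le Cr^{-\gamma}.
$$
Adding over dyadic blocks, we get $\sum_{k\ge r}\delta_k\le Cr^{-\gamma}$. Thus $u^r$
has finite length and $u^r=u^*+O(r^{-\gamma})$ for some $u^*$. The lower bound in Lemma
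\ref{lem:gap} shows that $u^*\in\U_2$.

By (\ref{s}), the sequence $s_r-\sqrt{2r}$ is $O(r^{-1/2}\log r)$ and its increments
are $O(r^{-3/2}\log r)$. So we may replace $s_r$ by $\sqrt{2r}$ in both conclusions.
Since $q_r\to0$, we have $z^r-z^{r-1}=\eps_r(w+o(1))$. The last assertion follows from
$f(z^r)=G(u^r)-\sum_{i\in B}b_i\log(s_rw_i+u_i^r)$.
\end{pf}

\section{Asymptotic analysis of random coordinatewise minimization}\label{sec:random}

Let $\mathbb E_k$ denote expectation given $i_1,\dots,i_k$. The constants in this
section are deterministic. We start from a standard one-step inequality of the type
used by Lu and Xiao \cite{LX}, and include its short proof.

\begin{lemma}\label{lem:step}
For every $y\in\X$,
$$
\mathbb E_k\big[\|x^{k+1}-y\|_D^2+f(x^{k+1})\big]
\le\|x^k-y\|_D^2+f(x^k)-\frac1n\big(f(x^k)-f(y)\big).
$$
\end{lemma}

\begin{pf}
The function $Q(x)=f(x)-\|E(x-x^k)\|^2+\|x-x^k\|_D^2$ is separable, and it agrees with
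$f$ on the coordinate lines through $x^k$. Its minimizer $\hat x$ therefore lists the
$n$ possible updates. By strong convexity,
$$
Q(\hat x)+\|\hat x-y\|_D^2\le Q(y)\le f(y)+\|x^k-y\|_D^2 .
$$
The expected change of the separable function $Q+\|\cdot-y\|_D^2$ in one step is $1/n$
times its change from $x^k$ to $\hat x$. The latter is at most $f(y)-f(x^k)$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:random}]
(a) We apply the lemma with a moving comparison point. Put $\sigma_k=\sqrt{k/n}$,
$y^k=\sigma_k\bar w+\bar u$ and $h^k=x^k-y^k$, where $\bar u\in\U_0$. For large $k$ we
have $y^k\in\X\cap\U_0$, and convexity of $-\log$ gives
\begin{equation}\label{conv}
f(x^k)-f(y^k)\ge F_0(x^k)-\nu(y^k)^Th^k,\qquad
\nu(y^k)=\nu(\bar w)/\sigma_k+O(1/k).
\end{equation}
Hence, for large $k$,
$$
X_k:=1+\|h^k\|_D^2+f(x^k)-f(y^k)\ge\tfrac12\|h^k\|_D^2 .
$$
We have $2(\sigma_{k+1}-\sigma_k)=1/(n\sigma_k)+O(k^{-3/2})$ and
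$f(y^k)-f(y^{k+1})=O(1/k)$. Lemma \ref{lem:step} with $y=y^{k+1}$, together with
(\ref{conv}) and (\ref{w}), gives
$$
\mathbb E_kX_{k+1}\le X_k-\frac1n\Big(F_0(x^k)+\frac{\bar c^Th^k}{\sigma_k}\Big)
+\frac Ck\big(1+\|h^k\|\big).
$$
Since $\bar c\in V^\perp$, the linear function $\bar c^Tu$ is bounded on $\U_0$. So
(\ref{eb}) gives $|\bar c^Th^k|\le C(1+F_0(x^k))$. Also
$k^{-1}\|h^k\|\le k^{-3/2}\|h^k\|^2+k^{-1/2}$. Thus, for large $k$,
$$
\mathbb E_kX_{k+1}\le(1+Ck^{-3/2})X_k+Ck^{-1/2}.
$$
The non-negative sequence $Z_k=k^{-2/3}X_k$ then satisfies
$\mathbb E_kZ_{k+1}\le(1+Ck^{-3/2})Z_k+Ck^{-7/6}$. Both error terms are summable, so
$Z_k$ converges almost surely by the Robbins--Siegmund theorem \cite{RS}. Hence
$h^k=O(k^{1/3})$.

(b) Here $n\ge2$, because $B\ne\emptyset$ and $E$ has no zero column. A step with
$i_l=i_{l-1}$ does not move the iterate. The indicators of the events $i_l\ne i_{l-1}$
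are independent Bernoulli variables with mean $1-1/n$. They are independent of the
reduced index sequence, obtained by deleting immediate repetitions. Condition on the
reduced sequence; for almost every choice, (a) still holds almost surely. Then
$x_i^k=\zeta(J_k)$ for a fixed function $\zeta$, where
$J_k=\#\{2\le l\le k:i_l\ne i_{l-1}\}$ is binomial.

Convergence of $\zeta(J_k)-\alpha_k$, and the value of the limit, are unaffected by
finite permutations of the indicators. By the Hewitt--Savage zero--one law, either
convergence has probability zero, or the sequence converges almost surely to a
constant. Suppose the latter, and shift $\alpha_k$ so that the constant is $0$. By (a),
$\alpha_k\sim\bar w_i\sqrt{k/n}$.

The means of $J_{j^2}$ and $J_{(j+1)^2}$ differ by $O(j)$, and their standard deviations
are of order $j$. By the de Moivre--Laplace local limit theorem, the total variation
distance between their laws is bounded away from $1$. For each $\eta>0$, the sets
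$\{l:|\zeta(l)-\alpha_{j^2}|<\eta\}$ and $\{l:|\zeta(l)-\alpha_{(j+1)^2}|<\eta\}$ have
probability tending to $1$ under these respective laws. They must therefore intersect
for large $j$. Hence $\alpha_{(j+1)^2}-\alpha_{j^2}\to0$, so $\alpha_{j^2}=o(j)$. This
contradicts $\bar w_i>0$.
\end{pf}

\section{Applications}\label{sec:appl}

We apply Theorem \ref{thm:cyclic} to two problems in which a minimizer often fails to
exist.

\subsection{The CONCORD algorithm with unpenalized entries}

Let $\hat\Sigma$ be a $p\times p$ positive semi-definite matrix with positive diagonal.
The CONCORD objective \cite{KOR} with weights $\lambda_{ij}\ge0$ is
$$
Q_{con}(\Omega)=-\sum_{i=1}^p\log\omega_{ii}
+\frac12\operatorname{tr}(\Omega\hat\Sigma\Omega)+\sum_{i<j}\lambda_{ij}|\omega_{ij}|,
$$
where $\Omega$ is symmetric with positive diagonal. We allow any set of off-diagonal
entries to be held at zero. Convergence for a constant positive penalty is proved in
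\cite{KR}. Zero weights arise when known edges are left unpenalized, or when a selected
graph is refitted. The algorithm does not enforce positive definiteness, but part (b)
below shows that the leading term is positive semi-definite for a natural order.

\begin{thm}\label{thm:concord}
\begin{enumerate}[(a)]
\item For any fixed order of the free entries, the CCM iterates satisfy
$\Omega^r=\sqrt{2r}\,W+\Omega^*+O(r^{-\gamma})$ for some $\gamma>0$. The matrix $W$ and
the diagonal of $\Omega^*$ do not depend on $\Omega^0$.
\item Suppose that all entries are free and unpenalized, and are updated in the order
$\omega_{11},\omega_{12},\omega_{22},\omega_{13},\omega_{23},\omega_{33},\dots$ Then $W$
is positive semi-definite, and its range is $\ker\hat\Sigma$.
\end{enumerate}
\end{thm}

\begin{pf}
(a) Take the free entries as coordinates, and let $E$ represent the linear map
$\Omega\mapsto\hat\Sigma^{1/2}\Omega/\sqrt2$. Its columns are non-zero because
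$\hat\Sigma$ has positive diagonal. Now apply Theorem \ref{thm:cyclic}.

(b) If $\hat\Sigma$ is non-singular, then $W=0$. Otherwise, let the columns of $Z$ form
an orthonormal basis of $\ker\hat\Sigma$. Since $ZZ^T\in K$, the set $B$ corresponds to
the non-zero rows of $Z$, and $V=\{ZYZ^T:Y=Y^T\}$. Write $W=ZYZ^T$, and let $\Lambda$ be
the lower triangular part of $\hat\Sigma$, including the diagonal.

Each coordinate of $Tw=2(D+L)w$ is the partial derivative of the quadratic term at the
point obtained from $w$ by setting all later coordinates to zero. In the given order,
the entry $\{k,j\}$ comes no later than $\{i,j\}$ exactly when $k\le i$. Hence, for a
symmetric matrix $H$ with coordinate vector $d$,
$$
d^TTw=\tfrac12\operatorname{tr}\big(H(\Lambda W+W\Lambda^T)\big).
$$
Let $\Pi$ be diagonal, with entries $1/W_{ii}$ on $B$ and $0$ elsewhere, and let
$A=Z^T\Lambda Z$. Equation (\ref{w}) becomes the Lyapunov equation
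$$
AY+YA^T=2Z^T\Pi Z .
$$
Both $Z^T\Pi Z$ and $A+A^T=Z^T\operatorname{diag}(\hat\Sigma)Z$ are positive definite.
Therefore $Y=2\int_0^\infty e^{-tA}Z^T\Pi Ze^{-tA^T}dt$ is positive definite.
\end{pf}

\noindent{\it Remark}\ In case (b), suppose that no coordinate vector lies in the range
of $\hat\Sigma$. Then $W$ has positive diagonal. So, although no estimator exists, the
normalized iterates $\omega^r_{ij}/\sqrt{\omega^r_{ii}\omega^r_{jj}}$ converge from
every start to the same correlation matrix, which has rank
$p-\operatorname{rank}\hat\Sigma$.

\subsection{Risk budgeting and linear feasibility}

Let $S=\emptyset$. A minimizer of $f$ solves $2x_i(Mx)_i=b_i$ for all $i$. These are the
equations of diagonal scaling \cite{KK} and of risk budgeting with covariance matrix
$M$, a problem for which coordinatewise methods were proposed in \cite{GRR}. Suppose
that the columns of $E$ are independent with a common symmetric density. By Wendel's
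theorem \cite{Wendel}, $K=\{0\}$ with probability $2^{1-n}\sum_{k<m}\binom{n-1}k$. Thus
the probability that a solution exists tends to $0$ if $n\to\infty$ with
$\liminf n/m>2$. The algorithm nevertheless always solves a related problem.

\begin{thm}\label{thm:lp}
Let $S=\emptyset$. The limits $w=\lim z^r/\sqrt{2r}$ and $t^*=\lim Ez^r$ exist, do not
depend on $z^0$, and satisfy
$$
Ew=0,\qquad w\ge0,\qquad E^Tt^*\ge0,\qquad w+E^Tt^*>0 .
$$
\end{thm}

\begin{pf}
Since $Ew=0$, Theorem \ref{thm:cyclic} gives $t^*=Eu^*$. The vector $w$ is positive on
$B$ and zero on $N$. The vector $2E^Tt^*$ equals $g$ from (\ref{id}), which is zero on
$B$ and positive on $N$.
\end{pf}

The existence of such a strictly complementary pair is Tucker's theorem \cite{Tucker}.
Theorem \ref{thm:lp} shows that one run of unmodified CCM produces both members of the
pair in the limit. If $B\ne\emptyset$, the normalized portfolio $z^r/\sum_iz_i^r$
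converges to a long-only portfolio of zero variance and maximal support. By Proposition
\ref{prop:ex}(a), it can give different weights to identical assets.

\section*{Appendix}

\begin{pf}[Proof of Lemma \ref{lem:def}]
(a) Some vector of $K\subseteq V$ is positive on all of $B$. So
$\phi(x)=-\sum_{i\in B}b_i\log x_i$ is a proper closed convex function on $V$. Let $A$
be $T$ or $D$, and let $\Pi_V$ be the orthogonal projection onto $V$. For $x\in V$ and
$\tau>0$, the conditions $x_B>0$ and $Ax-\nu(x)\in V^\perp$ are equivalent to
$$
x=\operatorname{prox}_{\tau\phi}(x-\tau\Pi_VAx).
$$
Since $x^TAx=\|x\|_D^2$ and proximal maps are non-expansive, the right side is a
contraction of $V$ for small $\tau$. This gives existence and uniqueness. Taking the
inner product of $Ax-\nu(x)$ with $x$ gives $\|x\|_D^2=\beta$. Finally, $\bar w$
minimizes the strictly convex function $\frac12\|x\|_D^2+\phi(x)$ on $V$, so it is the
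unique minimizer of $\phi$ on its sphere.

(b) Suppose that $G$ is bounded above on a ray with direction $d$. Then $d_N\ge0$.
Also $Ed=0$ and $d_P=0$, because logarithms cannot offset linear growth. Hence
$d+sw\in K$ for large $s$. This forces $d_N=0$, so $d\in V$. The closed convex level
sets of $G$ in $V^\perp$ thus contain no ray, and are compact. So $\U_0\cap V^\perp$ is
non-empty and compact.

The description (\ref{U0}), which needs only that $\U_0$ is non-empty, gives the other
claims about $\U_0$. Since $c\in V^\perp$, the set $\U_1$ is a non-empty polyhedron. On
the polyhedron $\{u_B:u\in\U_1\}$, the positive definite form $R$ has a unique
minimizer. This gives the claims about $\U_2$.
\end{pf}

\begin{pf}[Proof of Proposition \ref{prop:ex}]
(a) Here $D=I$, $V=\ker E$ contains ${\bf 1}$, and so $\bar w={\bf 1}$. For $x\in V$ we
have $(Tx)_i=2E_i\sum_{j\le i}E_jx_j$. For alternating signs and any even $n$, this
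gives $T{\bf 1}-{\bf 1}=E^T$, so $w={\bf 1}$. For the other order, put
$a=\sqrt2\cos\frac\pi8$ and $a'=\sqrt2\sin\frac\pi8$. Then $1/a=a-a'$ and $1/a'=a+a'$.
For $x=(a,a',a,a')$ we get $Tx=(2a,2a+2a',-2a',0)$, and hence
$Tx-\nu(x)=(a+a')E^T\in V^\perp$.

(b) We have $\U_0=\U_1=V$, so $\U_2=\{0\}$. Just after coordinate $j$ is updated, the
scalar $Ez$ equals $E_j/(2z_j)$. Hence
$$
z_j^r-z_j^{r-1}=\frac1{2z_j^r}+\frac1{2z_{j-1}^r},\qquad z_0^r:=z_n^{r-1},
$$
provided that $Ez^{r-1}=-1/(2z_n^{r-1})$, which holds after any sweep. Put
$y^r=z^r-\sqrt{2r}\,{\bf 1}$. If $r$ is large and $\|y^{r-1}\|_\infty\le2$, the
increments above are positive and $O(r^{-1/2})$. Expanding the reciprocals gives, with
indices modulo $n$,
$$
y_j^r=\Big(1-\frac1{4r}\Big)y_j^{r-1}-\frac1{4r}\,y_{j-1}^{r-1}+O(r^{-3/2}).
$$
The linear part does not increase the maximum norm.

Let $\theta=\pi-2\pi/n$. Start at a large index $r_0$ with $y_j^{r_0}=\cos(j\theta)$,
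for which $Ez^{r_0}=0$, and then lower the first coordinate by $1/(2z_n^{r_0})$. The
recursion holds from this point on, and by induction $\|y^r\|_\infty\le2$ for all
$r\ge r_0$. Let $\omega=e^{\mathrm i\theta}$, an $n$th root of unity, and let
$\hat y^r=\sum_j\omega^jy_j^r=\sum_j\omega^jz_j^r$. Then
$$
\hat y^{r_0}=\frac n2+O(r_0^{-1/2}),\qquad
\hat y^r=\Big(1-\frac{1+\omega}{4r}\Big)\hat y^{r-1}+O(r^{-3/2}).
$$
The product $p_r=\prod_{k=r_0+1}^r(1-\frac{1+\omega}{4k})$ has modulus within constant
factors of $(r_0/r)^\alpha$, where
$\alpha=\frac14(1+\cos\theta)=\frac12\sin^2(\pi/n)\le\frac14$. Dividing by $p_r$ and
summing gives $\hat y^r/p_r=n/2+O(r_0^{-1/2})$, uniformly in $r$. For large $r_0$ this
yields $|\hat y^r|\ge\kappa r^{-\alpha}$. Since $\hat y^r$ is unaffected by adding a
multiple of ${\bf 1}$, the claimed bound holds after the sweeps are renumbered from $0$.

(c) Here $B=\{1,3\}$, $N=\{5\}$, $w=(1,0,1,0,0)$ and $c=(1,2,-1,0,0)$. Minimizing
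$$
G(u)=(u_1+u_2-u_3+u_4)^2+(u_5-u_2-u_4)^2-\log u_5+|u_2|+|u_4|
$$
gives $\U_0=\{u:u_2,u_4\ge0,\ u_2+u_4=u_3-u_1=\frac12,\ u_5=1\}$. On this set
$c^Tu=2u_2-\frac12$. Hence $\U_2=\{(-\frac14,0,\frac14,\frac12,1)\}$, and Theorem
\ref{thm:cyclic} applies.
\end{pf}

\begin{thebibliography}{99}

\bibitem{ABS} Attouch, H., Bolte, J. and Svaiter, B.F. (2013). Convergence of descent
methods for semi-algebraic and tame problems, {\it Math. Program.} {\bf 137}, 91--129.

\bibitem{AC} Attouch, H. and Czarnecki, M.-O. (2010). Asymptotic behavior of coupled
dynamical systems with multiscale aspects, {\it J. Differential Equations} {\bf 248},
1315--1344.

\bibitem{Cabot} Cabot, A. (2005). Proximal point algorithm controlled by a slowly
vanishing term: applications to hierarchical minimization, {\it SIAM J. Optim.}
{\bf 15}, 555--572.

\bibitem{Dax} Dax, A. (1990). The convergence of linear stationary iterative processes
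for solving singular unstructured systems of linear equations, {\it SIAM Review}
{\bf 32}, 611--635.

\bibitem{vdD} van den Dries, L. (1998). {\it Tame Topology and O-minimal Structures},
Cambridge University Press.

\bibitem{GRR} Griveau-Billion, T., Richard, J.-C. and Roncalli, T. (2013). A fast
algorithm for computing high-dimensional risk parity portfolios, arXiv:1311.4057.

\bibitem{HS} Hirai, H. and Sakabe, K. (2024). Gradient descent for unbounded convex
functions on Hadamard manifolds and its applications to scaling problems,
{\it Proc. FOCS 2024}, 2387--2402; arXiv:2404.09746.

\bibitem{Hoffman} Hoffman, A.J. (1952). On approximate solutions of systems of linear
inequalities, {\it J. Res. Nat. Bur. Standards} {\bf 49}, 263--265.

\bibitem{JDST} Ji, Z., Dud\'ik, M., Schapire, R.E. and Telgarsky, M. (2020). Gradient
descent follows the regularization path for general losses, {\it Proc. COLT 2020}.

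\bibitem{JT} Ji, Z. and Telgarsky, M. (2019). The implicit bias of gradient descent on
nonseparable data, {\it Proc. COLT 2019}.

\bibitem{KK} Khachiyan, L. and Kalantari, B. (1992). Diagonal matrix scaling and linear
programming, {\it SIAM J. Optim.} {\bf 2}, 668--672.

\bibitem{KOR} Khare, K., Oh, S.-Y. and Rajaratnam, B. (2015). A convex pseudolikelihood
framework for high dimensional partial correlation estimation with convergence
guarantees, {\it J. Royal Statist. Soc. B} {\bf 77}, 803--825.

\bibitem{KR} Khare, K. and Rajaratnam, B. (2014). Convergence of cyclic coordinatewise
$\ell_1$ minimization, arXiv:1404.5100.

\bibitem{LX} Lu, Z. and Xiao, L. (2015). On the complexity analysis of randomized
block-coordinate descent methods, {\it Math. Program.} {\bf 152}, 615--642.

\bibitem{LT} Luo, Z.-Q. and Tseng, P. (1992). On the convergence of the coordinate
descent method for convex differentiable minimization, {\it J. Optim. Theory Appl.}
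{\bf 72}, 7--35.

\bibitem{RS} Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative
almost supermartingales and some applications, in {\it Optimizing Methods in
Statistics}, Academic Press, 233--257.

\bibitem{RR} Roycraft, B. and Rajaratnam, B. (2023). Pseudo-likelihood estimators for
graphical models: existence and uniqueness, arXiv:2311.15528.

\bibitem{Soudry} Soudry, D., Hoffer, E., Nacson, M.S., Gunasekar, S. and Srebro, N.
(2018). The implicit bias of gradient descent on separable data,
{\it J. Mach. Learn. Res.} {\bf 19}(70), 1--57.

\bibitem{Tseng} Tseng, P. (2001). Convergence of a block coordinate descent method for
nondifferentiable minimization, {\it J. Optim. Theory Appl.} {\bf 109}, 475--494.

\bibitem{Tucker} Tucker, A.W. (1956). Dual systems of homogeneous linear relations, in
{\it Linear Inequalities and Related Systems}, Princeton University Press, 3--18.

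\bibitem{Wendel} Wendel, J.G. (1962). A problem in geometric probability,
{\it Math. Scand.} {\bf 11}, 109--111.

\bibitem{Zhao} Zhao, J. (2026). Nash gradient aggregation as risk budgeting,
arXiv:2611.35897.

\end{thebibliography}
\end{document}
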